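# A Sharp Boundary for Euclidean Classifiers of Heavy-Tailed, High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

Classifiers based on componentwise medians tolerate heavy tails, but they depend on the coordinate axes. We determine how much of their performance can be retained by a classifier that uses only Euclidean distances, as the centroid, spatial-median and radial-kernel methods do. Suppose that two $p$-variate populations differ by a shift $\delta$ with bounded entries, and that the components are independent, with smooth densities of order $(1+|x|)^{-1-\alpha}$, where $0<\alpha<2$. Let both training sample sizes be of order $n$, where $n\to\infty$ and $n\le p^{1-\epsilon}$. We show that a consistent Euclidean classifier exists if and only if $\|\delta\|^2$ is of larger order than
$$\min\{n^{-1}p\log p,\ n^{-1/2}(p\log p)^{1/\alpha}\}.$$
At smaller orders, every Euclidean classifier is asymptotically no better than guessing. One explicit rule, with no tuning parameters, attains the boundary for all $\alpha$ by using outlying observations in place of coordinate axes. In particular, for Cauchy components and a dense shift, the sample size must outgrow $\log p$, and this suffices. Without the tail condition, no sample size between $\log p$ and $o(p)$ is sufficient for every noise distribution.

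KEY WORDS: Componentwise median; Contiguity; Distance-based classifier; Infinite variance; Lower bound; Rotation invariance; Spatial median.

## 1. INTRODUCTION

Heavy-tailed components can overwhelm a classifier based on Euclidean distance. Hall, Titterington, and Xue (2009), referred to below as HTX, addressed this difficulty by measuring $L_1$ distance to componentwise medians. Under moment and mixing conditions, they proved consistency when a fixed proportion of the medians differ, however slowly the sample sizes diverge. Under further conditions, the proportion need only be of larger order than $n^{-1/2}$.

Their classifier gives up the invariance under rotation that is enjoyed by robust competitors based on spatial medians or depth (e.g., Jörnsten 2004). HTX set those competitors aside mainly for reasons of computation and interpretation. This leaves a statistical question. Can the guarantees of the median-based classifier be had without reference to the axes, so that they survive an unknown rotation of the data?

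In this article we answer that question for independent components with polynomial tails of index $\alpha<2$. For smooth densities and $n\le p^{1-\epsilon}$, we obtain a necessary and sufficient condition for the existence of a consistent Euclidean classifier. It holds for every shift with bounded entries and has no logarithmic gap. For dense shifts, invariance costs nothing when $\alpha>1$, but it demands $n/\log p\to\infty$ when $\alpha\le1$. The change occurs at the Cauchy distribution, the example that HTX identify as outside their assumptions. For weak shifts, invariance raises the required signal by a power of $p$ for every $\alpha<2$. We also construct distributions with irregular tails for which a sample of size nearly $p$ is insufficient, even for a dense shift.

Other methods with guarantees for heavy-tailed data include those of Dasgupta et al. (2005), Chan and Hall (2009a), Hennig and Viroli (2016), and Ray Choudhury et al. (2023). These work component by component. The last authors also study a rotation-invariant rule, but under fourth-moment conditions. Analyses of Euclidean classifiers by Hall, Marron, and Neeman (2005), Chan and Hall (2009b), and Hall and Pham (2010) likewise assume at least finite variance. Heavy-tailed independent component analysis (Anderson et al. 2015) recovers unknown axes, but needs more than $p$ observations.

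The closest lower bounds are those for rotation-invariant learning due to Ng (2004), Warmuth et al. (2024), and Ghosh et al. (2026). There the obstacle is sparsity of the target. Here it comes from the noise, and it is present even when every component is informative. Chen and Cherapanamjeri (2023) quantify a related cost of affine equivariance in mean estimation. We know of no earlier boundary for invariant classification under infinite variance.

## 2. DEFINITIONS OF CLASSIFIERS

### 2.1 Componentwise and Euclidean Classifiers

Let $U,U^{(1)},U^{(2)},\ldots$ be independent and identically distributed $p$-vectors. The training samples from the populations $\Pi_X$ and $\Pi_Y$ are
$$X_i=\nu+U^{(i)}\quad(1\le i\le m),\qquad Y_j=\nu+\delta+U^{(m+j)}\quad(1\le j\le n).$$
The new data value is $Z=\nu+U$ under $P_X$, and $Z=\nu+\delta+U$ under $P_Y$. The quantities $m,n,\nu,\delta$ may depend on $p$. For a classifier $\mathcal C$, put
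$$\operatorname{err}(\mathcal C)=P_X\{\mathcal C(Z)=Y\}+P_Y\{\mathcal C(Z)=X\}.$$
Guessing gives $\operatorname{err}=1$. We call $\mathcal C$ *consistent* if $\operatorname{err}(\mathcal C)\to0$ as $p\to\infty$.

The median-based classifier assigns $Z$ to $\Pi_X$ if
$$\sum_{k=1}^p\big(|\operatorname{med}_jY_{jk}-Z_k|-|\operatorname{med}_iX_{ik}-Z_k|\big)>0.\tag{2.1}$$

We call a classifier *Euclidean* if it is a possibly randomized function of the matrix of Euclidean distances among $X_1,\ldots,X_m,Y_1,\ldots,Y_n,Z$. Equivalently, it is unaffected by applying one rigid motion to all the data. Centroid, nearest-neighbor, spatial-median and spatial-depth classifiers are Euclidean, as are support vector machines with radial kernels, provided that components are not first screened or rescaled individually.

Inner products of differences of data vectors are determined by distances. Another Euclidean classifier therefore assigns $Z$ to $\Pi_Y$ if
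$$\langle Y_1-X_1,\ 2Z-X_2-Y_2\rangle>0.\tag{2.2}$$
Like the scale adjustment of Chan and Hall (2009b), this rule avoids squares of noise variables.

### 2.2 Outliers as Coordinate Axes

The following informal calculation motivates our construction. If the components have tail index $\alpha<2$, then the inner product of two independent, symmetric noise vectors is of size
$$\tau=(p\log p)^{1/\alpha}.$$
The signal in (2.2) is $\Delta=\|\delta\|^2$. A vote among $n$ such inner products should therefore succeed when $n\Delta^2/\tau^2$ is large.

There is a second source of information. About one training vector in $\log p$ has a component larger than $\tau$. Projecting $Z$ on that vector essentially reads off one coordinate of $Z$. The sample thus supplies about $n/\log p$ randomly chosen axes, each carrying squared signal $\Delta/p$ on average. These should suffice when $n\Delta/(p\log p)$ is large. Our lower bound shows that one of these two conditions must hold.

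### 2.3 A Classifier That Uses Both Sources

Assume that $m\ge n\ge6$, and let $r=\lfloor(n-3)/3\rfloor$. For $1\le i,j\le r$, define
$$D_i=Y_i-X_i,\qquad V_j=X_{r+j}-X_{2r+j},\qquad h=|\langle X_{n-1}-X_{n-2},\,Y_{n-1}-Y_{n-2}\rangle|,$$
and put
$$T_1(x)=\frac1r\sum_{i=1}^r\sum_{j=1}^r\sin\frac{\langle V_j,D_i\rangle}{h}\,\sin\frac{\langle V_j,x\rangle}{h},\qquad T_2(x)=\frac1{\sqrt r}\sum_{i=1}^r\operatorname{sgn}\langle D_i,x\rangle .$$
With $T=T_1+T_2$, assign $Z$ to $\Pi_Y$ if
$$T(Z-X_n)+T(Z-Y_n)>0,\tag{2.3}$$
and to $\Pi_X$ otherwise.

This classifier is Euclidean and scale invariant, and it does not require $\alpha$ to be known. The statistic $T_1$ draws on the ideas of stable random projection (Indyk 2006) and random Fourier features (Rahimi and Recht 2007). Here the noise in the training data supplies the random directions.

## 3. THEORETICAL PROPERTIES

### 3.1 Introduction

Section 3.2 gives the boundary for polynomial tails, and Section 3.3 compares it with the performance of (2.1). Section 3.4 shows that the boundary depends on the tail condition. All the results are asymptotic, and we make no claims about finite-sample performance.

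### 3.2 Properties Under Polynomial Tails

For constants $\alpha\in(0,2)$ and $C_0\ge1$, assume that the components $U_k$ are independent, with densities $f_k$, and that
$$C_0^{-1}\le(1+|x|)^{1+\alpha}f_k(x)\le C_0\quad\text{for all }x,k,\tag{3.1}$$
$$\max_k|\delta_k|\le C_0,\tag{3.2}$$
$$n\to\infty,\qquad n\le m\le C_0n,\qquad n\le p.\tag{3.3}$$
For the lower bound, assume also that, for some $\epsilon\in(0,1)$,
$$\int\{f_k(x+t)^{1/2}-f_k(x)^{1/2}\}^2\,dx\le C_0t^2\quad\text{for all }t,k,\tag{3.4}$$
$$n\le p^{1-\epsilon}.\tag{3.5}$$

We regard independence as part of (3.1). The components need not be symmetric or identically distributed. Condition (3.4) follows from uniformly bounded Fisher information. Both (3.1) and (3.4) hold for symmetric $\alpha$-stable laws and for Student's $t$ with $\alpha$ degrees of freedom. Conditions (3.2) and (3.3) correspond to (4.5) and (4.11) of HTX.

Recall that $\Delta=\|\delta\|^2$, and define
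$$b_p=\min\Big\{\frac{p\log p}{n},\ \frac{(p\log p)^{1/\alpha}}{\sqrt n}\Big\}.$$

**Theorem 1.** Assume (3.1)–(3.5).

(a) If $\Delta/b_p\to0$, then $\operatorname{err}(\mathcal C)\to1$ for every Euclidean classifier $\mathcal C$.

(b) If $\liminf\Delta/b_p<\infty$, then no Euclidean classifier is consistent.

The classifier in Theorem 1 may be designed with knowledge of $\delta$ and the $f_k$. The proof even allows it to inspect the training data in their original coordinates, as long as $Z$ enters only through its distances to the training data.

**Theorem 2.** Assume (3.1)–(3.3). If $\Delta/b_p\to\infty$, then the classifier (2.3) is consistent.

**Corollary 1.** Assume (3.1)–(3.5).

(a) A consistent Euclidean classifier exists if and only if $\Delta/b_p\to\infty$.

(b) If $\Delta/p$ is bounded away from 0, then one exists if and only if $\alpha>1$ or $n/\log p\to\infty$.

(c) Suppose that all the data undergo a common, unknown rigid motion. Then there is a classifier, of any type, that is consistent uniformly over that motion if and only if $\Delta/b_p\to\infty$.

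We do not determine the limiting error when $\Delta$ is of exact order $b_p$, and we do not claim necessity when $n=p^{1-o(1)}$.

### 3.3 Comparison With the Median-Based Classifier

The following facts come from routine moment calculations and are included as benchmarks.

**Proposition 1.** (a) Under the conditions of Theorem 1 of HTX, the Euclidean classifier (2.2) is consistent.

(b) Under (3.1)–(3.3), with $m=n$ odd, the classifier (2.1) is consistent if $\Delta/(p/n)^{1/2}\to\infty$.

Equal odd sample sizes can be arranged by discarding observations.

By part (a), the first theorem of HTX can be made coordinate-free. By Corollary 1(b), this is no longer true for Cauchy components when $n=O(\log p)$, although (2.1) remains consistent by part (b).

The sparsity condition in the second theorem of HTX implies that $\Delta/(pn^{-1/2})\to\infty$. Under (3.1)–(3.3), the classifier (2.3) covers that whole range if $\alpha>1$ or $n\ge(\log p)^2$. It cannot match (2.1) for weaker signals, however. Under (3.5),
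$$b_p/(p/n)^{1/2}\ge p^{\min(\epsilon/2,\ 1/\alpha-1/2)}.$$

For example, take Cauchy components, odd $m=n\sim p^{1/2}$, and a unit shift in $s$ components. The sparsity condition of HTX reads $s\gg p^{3/4}$. Consistent Euclidean classification is possible exactly when $s\gg p^{1/2}\log p$. The median-based classifier succeeds as soon as $s\gg p^{1/4}$.

### 3.4 Properties Without Tail Conditions

For dense shifts, polynomial tails make the cost of invariance at most logarithmic. Other tails can make it nearly linear in $p$.

**Theorem 3.** Let $m=n$ be any sequence with $\log p\le n=o(p)$, and let $\delta=(1,\ldots,1)$. There is a scale mixture $f$ of centered normal densities, not depending on $p$, with the following property. If the $U_k$ are independent with density $f$, then (2.1) is consistent, whereas $\operatorname{err}(\mathcal C)\to1$ along a fixed subsequence of values of $p$ for every Euclidean classifier $\mathcal C$.

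## APPENDIX: TECHNICAL ARGUMENTS

### A.1 Preliminaries

We may take $\nu=0$. The letters $c,C$ denote positive constants, and inequalities are asserted for large $p$. Write $L=\log p$, $\tau=(pL)^{1/\alpha}$, $\|x\|_\alpha=(\sum_k|x_k|^\alpha)^{1/\alpha}$, and
$$I_1=n\Delta/\tau^\alpha,\qquad I_2=n\Delta^2/\tau^2.$$
Then $\Delta/b_p=\max(I_1,I_2^{1/2})$.

Suppose that $P(|\xi|>x)\le Cx^{-\alpha}$ for all $x>0$. Integrating the tail gives
$$E\min(1,|t\xi|^\beta)\le C_\beta t^\alpha\quad(\beta>\alpha,\ t>0),\qquad E\min(1,|t\xi|^\alpha)\le Ct^\alpha\log(1/t)\quad(0<t\le\tfrac12).\tag{A.1}$$
By Markov's inequality, a vector of $d$ such variables has Euclidean norm $O_P(d^{1/\alpha})$. If $d=p$, then its $\|\cdot\|_\alpha$ value is $O_P(\tau)$.

Let $V$ be the difference of two independent copies of $U$. From here on, a subscript $k$ always denotes a component. By (3.1) and (3.2), both $V_k$ and $\delta_k+V_k$ satisfy the tail bound above, and have densities at least $c(1+|x|)^{-1-\alpha}$. The characteristic function $q_k$ of $V_k$ takes values in $[0,1]$, and
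$$c\min(1,|u|^\alpha)\le1-q_k(u)\le C\min(1,|u|^\alpha).\tag{A.2}$$
The upper bound follows from (A.1). For the lower bound, integrate $1-\cos ux$ over $1\le|ux|\le2$ when $|u|\le1$, and over $|x|\le1$ otherwise.

For $x\ne0$, define $G_x(u)=E\operatorname{sgn}(u+\langle V,x\rangle)$. This function is odd and nondecreasing, and it equals $P(|\langle V,x\rangle|\le u)$ for $u>0$.

**Lemma 1.** (a) For $u>0$,
$$1-G_x(u)\le C(\|x\|_\alpha/u)^\alpha,\qquad G_x(u)\ge c\min(1,u/\|x\|_\alpha).$$

(b) If $R$ is distributed as $V$ or as $\delta+V$, then $EG_R(u)\le Cu/\tau$ for $u\ge\tau p^{-1/2}$.

*Proof.* The characteristic function $\Phi_x(s)=\prod_kq_k(sx_k)$ is nonnegative, and $1-\Phi_x(s)\le C|s|^\alpha\|x\|_\alpha^\alpha$. The truncation inequality for characteristic functions gives the first bound. Next, the indicator of $|w|\le u$ lies between $(1-|w|/u)_+$ and $C\{\sin(w/2u)/(w/2u)\}^2$. Taking Fourier transforms, and using $\Phi_x\ge0$, we obtain
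$$cu\int_0^{1/u}\Phi_x(s)\,ds\le G_x(u)\le Cu\int_0^{1/u}\Phi_x(s)\,ds.$$
Since $\Phi_x(s)\ge\frac12$ for $0\le s\le c/\|x\|_\alpha$, part (a) follows.

In part (b), $s\le1/u\le p^{1/2-1/\alpha}$. Hence (A.2) and the density bound give $E\{1-q_k(sR_k)\}\ge cs^\alpha\log(1/s)\ge cs^\alpha L$. Therefore $E\Phi_R(s)\le\exp\{-c(\tau s)^\alpha\}$, whose integral is at most $C/\tau$. ∎

### A.2 Proof of Theorem 1

Let $N=m+n$, and let $W_1,\ldots,W_N$ be the pooled training data, with $W_1=X_1$. Put
$$\mathcal D(x)=(W_1,\ldots,W_N,\ \|x-W_1\|,\ldots,\|x-W_N\|).$$
For sequences of random elements, write $A\approx B$ if the total variation distance between their laws tends to 0. Write $A\lhd B$ if $P(B\in\mathcal A_p)\to0$ implies $P(A\in\mathcal A_p)\to0$ for all measurable sets $\mathcal A_p$.

After passing to a subsequence in part (b), we may assume that $I_1+I_2=O(1)$. It suffices to prove that
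$$\mathcal D(U+\delta)\lhd\mathcal D(U),\quad\text{with }\approx\text{ in place of }\lhd\text{ if }I_1+I_2\to0.\tag{A.3}$$

We use the following principle. If the conditional laws of $A$ and $B$ given a $\sigma$-field $\mathcal F$ have chi-squared divergence $\chi^2$, then
$$|P(A\in\mathcal A\mid\mathcal F)-P(B\in\mathcal A\mid\mathcal F)|\le\{\chi^2P(B\in\mathcal A\mid\mathcal F)\}^{1/2}.$$
Thus $\chi^2=O_P(1)$ implies $A\lhd B$, and $\chi^2=o_P(1)$ implies $A\approx B$.

The plan is to replace $\delta$ by a vector orthogonal to all the differences $W_i-W_j$, and then to show that such a shift cannot be detected from distances.

*Step 1: A normal component.* Let $g$ be standard normal, and let $S$ be independent of $g$ with $P(S>x)=x^{-\alpha}$ for $x\ge1$. The density of $Sg$ is at most $C(1+|x|)^{-1-\alpha}$. By (3.1), it is therefore a mixture component of every $f_k$, with a fixed weight $\kappa>0$. So we may write
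$$U_k=U_k^\circ+S_kg_k.\tag{A.4}$$
Here the triples $(U_k^\circ,S_k,g_k)$ are independent over $k$, and $g_k$ is standard normal and independent of $(U_k^\circ,S_k)$. Moreover $P(S_k=0)=1-\kappa$, $P(S_k>x)=\kappa x^{-\alpha}$ for $x\ge1$, and $U_k^\circ=0$ whenever $S_k>0$. Represent each $U^{(j)}$ in the same way, with scales $S_{jk}$.

Let $\xi$ be an independent variable, to be specified in Step 5. Let $\mathcal F$ be generated by $\xi$, the training data, and all the $(U_k^\circ,S_k)$. Given $\mathcal F$, the vector $U$ is normal. Two of its translates that differ by an $\mathcal F$-measurable vector $v$ have
$$\chi^2=\exp(|v|_S^2)-1,\qquad|v|_S^2=\sum_kv_k^2/S_k^2,\tag{A.5}$$
where $0/0=0$.

*Step 2: Interpolation.* Put $a=p^{\epsilon/5}$, and divide $\{1,\ldots,p\}$ into two halves $J_1,J_2$, whose sizes differ by at most 1.

**Lemma 2.** Let $J$ be either half. Let $b$ be a random $N$-vector, independent of all the variables with component index in $J$. There is a vector $v$, a function of $b$, the training data and the $S_k$, such that
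$$|v|_S=O_P(\|b\|/\tau),\qquad\|v\|\le a|v|_S,$$
and, with probability tending to 1, $\langle v,W_i-W_j\rangle=b_i-b_j$ for all $i,j$.

*Proof.* Let $\sigma_k=S_kI(S_k\le a)$. The sum $\sum_{k\in J}\sigma_k^\alpha$ has mean $|J|\kappa\alpha\log a$, and its variance is at most $a^\alpha$ times its mean. Hence it exceeds $c\tau^\alpha$ with probability tending to 1. Condition on values of $(S_k)_{k\in J}$ for which it does.

In $\mathbb R^J$, define $z_0=(\sigma_k\delta_k)$ and $z_j=(\sigma_kU_k^{(j)})$ for $1\le j\le N$. For $j\ge1$, let $H_j$ be the orthogonal projection on the span of $\{z_i:0\le i\le N,\ i\ne j\}$, and put
$$\zeta_j=(I-H_j)z_j,\qquad d_j=\|\zeta_j\|.$$
We control the interpolant through these distances, as in the negative second moment identity of Tao and Vu (2010).

Call $k$ *good for* $j$ if $(H_j)_{kk}\le\frac14$. Since $\operatorname{tr}H_j\le N$, at most $4N$ indexes are not good. Since $Na^\alpha=o(p)$, the sum of $\sigma_k^\alpha$ over good indexes is still at least $c\tau^\alpha$.

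Let $\Lambda_j$ be the third largest value of $\sigma_kS_{jk}$ over good $k$. Given the other training vectors, and for $x\ge a$, the number of these values that exceed $x$ is a sum of independent indicators with mean at least $c(\tau/x)^\alpha$. By Chernoff's bound,
$$P(\Lambda_j\le x)\le C\exp\{-c(\tau/x)^\alpha\},\qquad x\ge a.$$
Consequently the event $\mathcal E=\{\min_j\Lambda_j>a\}$ has probability tending to 1, and $E\{\Lambda_j^{-2}I(\Lambda_j>a)\}\le C\tau^{-2}$.

Now condition on everything except the vector $g\in\mathbb R^3$ of normal variables attached to the three largest values. Then $\zeta_j=\zeta+Bg$, with $\zeta$ and $B$ fixed. The corresponding $3\times3$ block of $H_j$ is nonnegative definite with trace at most $\frac34$, so $B^{\mathsf T}B\succeq\frac14\Lambda_j^2I$. Projecting on the range of $B$ gives $d_j\ge\frac12\Lambda_j\|g+g_0\|$ for a fixed $g_0$. Since $E\|g+g_0\|^{-2}\le E\|g\|^{-2}=1$, it follows that
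$$E\{d_j^{-2}I(\mathcal E)\}\le C\tau^{-2}.\tag{A.6}$$

If some $d_j$ vanishes, which has probability 0 on $\mathcal E$, set $v=0$. Otherwise, the vectors $u_j=\zeta_j/d_j^2$ satisfy $\langle u_j,z_i\rangle=I(i=j)$ for $0\le i\le N$, and they vanish wherever $\sigma_k=0$. Let $\bar b$ be the average of the $b_j$, and put $u=\sum_j(b_j-\bar b)u_j$. Obtain $v$ by multiplying the $k$th component of $u$ by $\sigma_k$, with zeros outside $J$. Then
$$\langle v,\delta\rangle=0,\qquad\langle v,W_j\rangle=b_j-\bar b,\qquad|v|_S=\|u\|,\qquad\|v\|\le a\|u\|.$$

The vectors $z_1,\ldots,z_N$ are exchangeable, and $\mathcal E$ is symmetric in $j$. Hence the matrix with entries $E\{\langle u_i,u_j\rangle I(\mathcal E)\}$ has a common diagonal entry $\gamma_1$ and a common off-diagonal entry $\gamma_2$. By (A.6), $|\gamma_2|\le\gamma_1\le C\tau^{-2}$. Independence of $b$ now gives
$$E\{\|u\|^2I(\mathcal E)\mid b\}=(\gamma_1-\gamma_2)\sum_j(b_j-\bar b)^2\le C\|b\|^2/\tau^2.\qquad∎$$

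*Step 3: Removing the components that contain outliers.* Let $\mathcal K=\{k:\max_j|U_k^{(j)}|>\tau\}$. Obtain $\delta^\circ$ from $\delta$ by setting the components in $\mathcal K$ to 0. Since $P(k\in\mathcal K)\le CN\tau^{-\alpha}$,
$$E\|\delta-\delta^\circ\|^2\le CI_1.$$
By (3.1), the ratio $f_k(x+t)/f_k(x)$ is bounded for $|t|\le C_0$. Thus (3.4) bounds the chi-squared divergence between these two densities by $Ct^2$. Given the training data, the divergence between $U+\delta$ and $U+\delta^\circ$ is therefore at most $\exp(C\|\delta-\delta^\circ\|^2)-1$. Hence
$$\mathcal D(U+\delta)\lhd\mathcal D(U+\delta^\circ),\quad\text{with }\approx\text{ if }I_1\to0.\tag{A.7}$$

*Step 4: Making the shift orthogonal to the training differences.* Let $\delta'$ equal $\delta^\circ$ on $J_1$ and 0 on $J_2$, and put
$$b_j=\langle\delta',W_j\rangle-E(\langle\delta',U^{(1)}\rangle\mid\mathcal K).$$
This vector depends only on components in $J_1$. Given $\mathcal K$, the variables $U_k^{(j)}$ with $k\notin\mathcal K$ are independent and are conditioned to lie in $[-\tau,\tau]$. Their second moments are at most $C\tau^{2-\alpha}$. Also $0\le\langle\delta',\delta\rangle\le\Delta$. Therefore
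$$E\|b\|^2\le CN(\Delta\tau^{2-\alpha}+\Delta^2)\le C\tau^2(I_1+I_2).$$

Apply Lemma 2 with $J=J_2$. Repeat the construction with the halves interchanged, and let $v$ be the sum of the two resulting vectors. Then
$$|v|_S=O_P\{(I_1+I_2)^{1/2}\},\qquad\|v\|=O_P(a).$$
With probability tending to 1, the vector $w=\delta^\circ-v$ is orthogonal to every $W_i-W_j$. By (A.5),
$$\mathcal D(U+\delta^\circ)\lhd\mathcal D(U+w),\quad\text{with }\approx\text{ if }I_1+I_2\to0.\tag{A.8}$$

*Step 5: The remaining distance.* Adding $w$ changes all $N$ squared distances by the same amount. We show that one large component of $U$ conceals this change.

Let $k^*$ maximize $S_k$ over $J_1$. By (A.4), both $S_{k^*}/p^{1/\alpha}$ and $|U_{k^*}|/p^{1/\alpha}$ are bounded away from 0 and infinity in probability. Apply Lemma 2 with $J=J_2$ and $b_j=W_{jk^*}$. Since $k^*$ is independent of the training data, $\|b\|=O_P(N^{1/\alpha})$. We obtain a vector $v^*$ with
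$$|v^*|_S=O_P[\{N/(pL)\}^{1/\alpha}]=O_P(p^{-\epsilon/2}),\qquad\|v^*\|\le a|v^*|_S=o_P(1).$$
Let $e$ be the $k^*$th coordinate vector minus $v^*$. With probability tending to 1, $e$ is orthogonal to every $W_i-W_j$. Moreover $\|e\|=1+o_P(1)$ and $|e|_S=O_P(p^{-\epsilon/2})$.

Put $\lambda=\langle w,e\rangle/\|e\|^2$ and $w'=w-\lambda e$, so that $w'\perp e$. Since $\Delta=O(pL/N)$ and $1/\alpha>\frac12$,
$$|\langle w,e\rangle|\le C_0+\Delta^{1/2}\|v^*\|+\|v\|\,\|e\|=O_P(a).$$
Thus $\lambda=O_P(a)$ and $\|w'-\delta\|=O_P(a)$. Take $\xi$ uniform on $[0,a^2]$. Because $a^2p^{-\epsilon/2}\to0$, formula (A.5) gives
$$\mathcal D(U+w)\approx\mathcal D(U+w'+\xi e),\qquad\mathcal D(U)\approx\mathcal D(U+\xi e).\tag{A.9}$$

To compare the two right-hand sides, condition on everything except $\xi$, and work on the event where the orthogonality relations hold. The differences $\|x-W_j\|^2-\|x-W_1\|^2$ agree at $x=U+\xi e$ and $x=U+w'+\xi e$, and do not depend on $\xi$. With $R=U-W_1$, the two values of $\|x-W_1\|^2$ are $F(\xi)$ and $F(\xi)+\Theta$, where
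$$F(\xi)=\|R\|^2+2\xi\langle R,e\rangle+\xi^2\|e\|^2,\qquad\Theta=2\langle w',R\rangle+\|w'\|^2.$$

The vector $R$ is distributed as $V$. So $\|R\|=O_P(p^{1/\alpha})$, and Lemma 1(a) and (3.2) give $\langle\delta,R\rangle=O_P(p^{1/\alpha})$. Using also $\|w'-\delta\|=O_P(a)$, $\Delta=O(\tau)$ and $\|v^*\|=o_P(1)$, we find that
$$\Theta=O_P(ap^{1/\alpha}),\qquad\langle R,e\rangle=U_{k^*}+o_P(p^{1/\alpha}).$$

Since $a^2=o(p^{1/\alpha})$, we have $F'=2\langle R,e\rangle\{1+o_P(1)\}$ uniformly on $[0,a^2]$. The conditional law of $F(\xi)$ is therefore within $o_P(1)$, in total variation, of a uniform law on an interval of length $2a^2|\langle R,e\rangle|$. The ratio of $\Theta$ to this length is $O_P(1/a)$. Hence $\mathcal D(U+w'+\xi e)\approx\mathcal D(U+\xi e)$. Together with (A.7)–(A.9), this proves (A.3). ∎

### A.3 Proof of Theorem 2

We begin with a variance bound for differences of products.

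**Lemma 3.** Let $(A_k,B_k)$, $1\le k\le p$, be independent pairs in $[0,1]^2$, with $E(1-B_k)^2\le\eta/p$ and $\eta\le\frac1{16}$. Put $\Omega=\prod A_k-\prod B_k$ and $e_k=E(A_k-B_k)^2$. Then
$$\operatorname{var}\Omega\le6\sum_ke_k+16\eta(E\Omega)^2.$$

*Proof.* Define $\Omega_k$ by omitting the $k$th factor from both products. Then
$$\Omega=(A_k-B_k)\prod_{l\ne k}A_l+B_k\Omega_k.$$
Since $EB_k^2\ge\frac12$ and $B_k$ is independent of $\Omega_k$, we have $E\Omega_k^2\le4E\Omega^2+4e_k$. The Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, thm. 3.1) gives
$$\operatorname{var}\Omega\le\sum_kE(\Omega-\Omega_k)^2\le\sum_k\{2e_k+2(\eta/p)E\Omega_k^2\}\le3\sum_ke_k+8\eta E\Omega^2.$$
Rearranging proves the lemma. ∎

*Step 1: The bandwidth.* By Lemma 1 and the bound $\|V\|_\alpha=O_P(\tau)$, the ratio $h/\tau$ is bounded away from 0 and infinity in probability. Also, $h$ is independent of the other data used in (2.3). It therefore suffices to prove consistency with $1/h$ replaced by an arbitrary deterministic sequence $t\asymp1/\tau$. For such a sequence,
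$$t^\alpha\asymp(pL)^{-1},\qquad t^\alpha\log(1/t)\asymp p^{-1}.\tag{A.10}$$

Under $P_Y$, the vectors $Z-X_n$ and $Z-Y_n$ are distributed as $\delta+V$ and $V$. Under $P_X$, they are distributed as $V$ and $-(\delta+V)$. They are independent of the function $T$, which is odd, so we need only treat $P_Y$. Below, $V$, $D$ and $R$ are independent, $D$ is distributed as $\delta+V$, and $R$ is distributed as either $\delta+V$ or $V$.

*Step 2: The mean of $T_1$.* Write $s(v,x)=\sin(t\langle v,x\rangle)$, and define
$$\beta(v)=Es(v,D)=s(v,\delta)\prod_kq_k(tv_k),\qquad\mu=E\beta(V)^2,$$
$$K(x,y)=E\{s(V,x)s(V,y)\}=\tfrac12\Big[\prod_kq_k\{t(x_k-y_k)\}-\prod_kq_k\{t(x_k+y_k)\}\Big],$$
and $Q(y)=EK(D,y)$. Then $ET_1(R)=rEQ(R)$. This equals $r\mu$ if $R$ is distributed as $\delta+V$, and 0 if $R$ is distributed as $V$.

Put $c_k=Eq_k(tV_k)^2$ and $\mu_k=E\{q_k(tV_k)^2\sin^2(t\delta_kV_k)\}$. By symmetry and independence of the $V_k$,
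$$2\mu=\prod_kc_k-\prod_k(c_k-2\mu_k).$$
By (A.1), (A.2) and (A.10), every factor lies in $[1-C/p,1]$. Telescoping therefore gives $\mu\asymp\sum_k\mu_k$. Restricting the expectation in $\mu_k$ to $c'\le|tV_k|\le2c'$, for a small constant $c'>0$, shows that $\mu_k\ge ct^\alpha\delta_k^2$. Hence
$$r\mu\ge cI_1.\tag{A.11}$$

*Step 3: The variance of $T_1$.* Take $A_k=q_k\{t(D_k-R_k)\}$ and $B_k=q_k\{t(D_k+R_k)\}$ in Lemma 3, so that $\Omega=2K(D,R)$. By (A.2) and (A.1) with exponent $2\alpha$, we may take $\eta=C/L$. Furthermore,
$$A_k-B_k=2E\{\sin(tV_kD_k)\sin(tV_kR_k)\mid D,R\}.$$
We have $E\sin^2(tV_kR_k)=\frac12E\{1-q_k(2tR_k)\}\le C/p$, and likewise with $D_k$ in place of $R_k$. The Cauchy–Schwarz inequality and independence of $D$ and $R$ give $e_k\le C/p^2$.

Apply Lemma 3 again, to the conditional expectations of $A_k$ and $B_k$ given $R$. Now $\Omega=2Q(R)$, and the difference of the $k$th factors is
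$$2E\{q_k(tV_k)\sin(t\delta_kV_k)\sin(tV_kR_k)\mid R\}.$$
Thus $e_k\le C\mu_k/p$. The two applications yield
$$EK(D,R)^2\le C(p^{-1}+\mu^2),\qquad\operatorname{var}Q(R)\le C(\mu/p+\mu^2/L).$$

Given $R$, the quantity $T_1(R)/r$ is a two-sample $U$-statistic with mean $Q(R)$ and kernel bounded by 1. By the Hoeffding decomposition, its conditional variance is at most
$$r^{-1}\mu+r^{-1}E\{K(D,R)^2\mid R\}+r^{-2}.$$
Since $r\le p$ and $\mu\le1$, we conclude that
$$\operatorname{var}T_1(R)\le C\{1+r\mu+(r\mu)^2/L\}.\tag{A.12}$$

*Step 4: The statistic $T_2$.* Conditioning on $R$ gives
$$T_2(R)=\sqrt r\,G_R(\langle\delta,R\rangle)+O_P(1).$$
By Lemma 1(a) and Hölder's inequality,
$$\langle\delta,V\rangle=O_P(\|\delta\|_\alpha),\qquad\|\delta\|_\alpha\le p^{1/\alpha-1/2}\Delta^{1/2}\le\tau(I_1/n)^{1/2}.\tag{A.13}$$
Apply Lemma 1(b) at $u=M\tau n^{-1/2}(1+I_1^{1/2})$, with $M$ a large constant, and use the monotonicity of $G_R$. Since $\langle\delta,\delta+V\rangle\ge\langle\delta,V\rangle$, this gives
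$$T_2(Z-Y_n)=O_P(1+I_1^{1/2}),\qquad T_2(Z-X_n)\ge-O_P(1+I_1^{1/2}).\tag{A.14}$$

*Step 5: Conclusion.* It is enough to consider subsequences along which $r\mu$ either diverges or is bounded. If $r\mu\to\infty$, then (A.11), (A.12) and (A.14) show that the left side of (2.3) is at least $r\mu\{1+o_P(1)\}$.

If $r\mu$ is bounded, then so is $I_1$, and hence $I_2\to\infty$. All the terms in (2.3) other than $T_2(Z-X_n)$ are then $O_P(1)$. By (A.13), $\|\delta\|_\alpha=O(\tau n^{-1/2})=o(\Delta)$. So, for $R=Z-X_n$, we have $\langle\delta,R\rangle\ge\Delta/2$ with probability tending to 1. On that event, Lemma 1(a) gives
$$\sqrt r\,G_R(\langle\delta,R\rangle)\ge c\min\big(\sqrt n,\ I_2^{1/2}\tau/\|R\|_\alpha\big),$$
which diverges in probability. In both cases (2.3) holds with probability tending to 1. ∎

### A.4 Proofs of Corollary 1 and Proposition 1

Corollary 1(a) combines the two theorems. For part (b), note that $\Delta\asymp p$, that $b_p=o(p)$ if $\alpha>1$, and that $b_p=pL/n$ if $\alpha\le1$.

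In part (c), sufficiency follows from the invariance of (2.3). For necessity, fix $p$ and average the error over motions $x\mapsto Ox+x_0$, where $O$ is Haar distributed on the orthogonal group and $x_0$ is an independent $N(0,s^2I)$ vector. As $s\to\infty$, the transformed $X_1$ can be replaced, with vanishing error in total variation, by an $N(0,s^2I)$ vector independent of all the transformed differences. Those differences can be simulated from the distance matrix. The worst-case error of any classifier is therefore at least the infimum of the errors of Euclidean classifiers.

For Proposition 1(a), the relevant conditions of HTX are that the $U_k$ are uniformly integrable, that the strong-mixing coefficient between $U_k$ and $U_l$ tends to 0 uniformly as $|k-l|\to\infty$, that the $\delta_k$ are bounded, and that $\Delta\ge cp$. The $k$th summand in (2.2) is a product of two independent factors. These summands are therefore uniformly integrable, with mean $\delta_k^2$ under $P_Y$ and $-\delta_k^2$ under $P_X$.

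Strong-mixing coefficients are subadditive over independent copies (Bradley 2005, thm. 5.1). Hence, after truncation at any fixed level, the sum has variance $o(p^2)$. By uniform integrability, the untruncated sum is $\pm\Delta+o_P(p)$, as required.

For Proposition 1(b), the medians of the $f_k$ are bounded, so we may take them to be 0 after changing $C_0$. Let $M_k$ and $M_k'$ be the medians of the noise in the two samples, and let $F_k$ be the distribution function of $U_k$. For $x>0$,
$$P(M_k>x)\le[4F_k(x)\{1-F_k(x)\}]^{n/2}\le[\min\{1-c\min(x^2,1),\ Cx^{-\alpha}\}]^{n/2}.$$
The lower tail is similar, so $EM_k^2\le C/n$.

Under $P_X$, the $k$th summand in (2.1) has second moment at most $C(\delta_k^2+n^{-1})$, and mean
$$E(|\delta_k+M_k-U_k|-|M_k-U_k|).$$
Since $n$ is odd, exchangeability shows that $M_k-U_k$ has median 0. Its density is bounded below on $[-C_0,C_0]$, so the mean is at least $c\delta_k^2$. Chebyshev's inequality bounds the error probability by $C(\Delta+p/n)/\Delta^2$, which tends to 0. The argument under $P_Y$ is the same. ∎

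### A.5 Proof of Theorem 3

*Construction.* Choose $p_1<p_2<\cdots$, and put $N_l=2n(p_l)$ and $\pi_l=\max(4N_l/p_l,\ p_l^{-1/4})$. Since $n=o(p)$, we can make the $p_l$ increase so fast that
$$\sum_{l\ge1}\pi_l\le10^{-3},\qquad(N_l+1)p_l\sum_{i>l}\pi_i\to0.\tag{A.15}$$
Let $\pi_0=1-\sum_{l\ge1}\pi_l$. Take $f$ to be the mixture, with weights $\pi_l$, of the $N(0,B_l^2)$ densities. Here $B_0=1$, and $B_1,B_2,\ldots$ will be chosen in turn. Each noise entry is $B_i$ times a standard normal variable, for a random index $i$ that we call its *level*.

*Euclidean classifiers.* Fix $l$, and write $p=p_l$, $N=N_l$, $\pi=\pi_l$. Call the array of levels *regular* if no level exceeds $l$, and there are distinct $k_1,\ldots,k_N$ such that both $U_{k_j}$ and $U^{(j)}_{k_j}$ have level $l$ for each $j$.

With probability tending to 1 as $l\to\infty$, at least $p\pi/2\ge2N$ components of $U$ have level $l$. A greedy choice of the $k_j$ among these then fails with probability at most $N(1-\pi)^{p\pi/4}\le N\exp(-p^{1/2}/4)$. By (A.15), the array is regular with probability tending to 1.

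Fix a regular array. Condition on all the standard normal variables except those in $U_{k_1},\ldots,U_{k_N}$. The vector $(B_l^{-2}\|Z-W_j\|^2)_{j\le N}$ is a quadratic function of these $N$ remaining variables. As $B_l\to\infty$, its coefficients converge to those of a map $\Psi:\mathbb R^N\to\mathbb R^N$ that is the same under $P_X$ and $P_Y$.

The Jacobian matrix of $\Psi$ has entries $2(z_{k_i}-w_{jk_i})$, where $z$ and $w_j$ are the limits of $Z/B_l$ and $W_j/B_l$. Its determinant is a polynomial in the normal variables. It is nonzero when each $w_{jk_j}$ equals 1 and all the other variables vanish, so it is nonzero almost surely.

By the inverse function theorem and Vitali's covering theorem, $\mathbb R^N$ is covered, up to a null set, by countably many disjoint balls on each of which $\Psi$ and, for large $B_l$, its approximants are diffeomorphisms. On each ball, the change-of-variables formula and Scheffé's lemma show that the images of the normal measure converge in total variation. Thus the conditional laws of the rescaled squared distances under $P_X$ and $P_Y$ converge in total variation to a common limit.

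There are finitely many regular arrays, and none involves $B_i$ for $i>l$. By dominated convergence, we can therefore choose $B_l$ so that, given any regular array, the two laws of $\mathcal D(Z)$ are within $1/l$ in total variation. Hence $\operatorname{err}(\mathcal C)\to1$ along $(p_l)$ for every Euclidean classifier.

*The median-based classifier.* We have $P(|U_k|>4)<1/400$. The median $M_k$ of $n$ noise variables therefore satisfies
$$P(|M_k|>4)\le2^n400^{-n/2}=10^{-n}\le p^{-2}.$$
The $M_k$ are identically distributed and converge to 0 in probability, so $\sum_k|M_k|=o_P(p)$ for each training sample. Under $P_X$, the left side of (2.1) is consequently
$$\sum_k(|1-U_k|-|U_k|)+o_P(p).$$
The summands are bounded, independent and identically distributed. Their mean is positive, because $f$ is symmetric and positive. The law of large numbers, and the same argument under $P_Y$, prove consistency. ∎

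## REFERENCES

Anderson, J., Goyal, N., Nandi, A., and Rademacher, L. (2015), "Heavy-Tailed Independent Component Analysis," in *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science*.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Bradley, R. C. (2005), "Basic Properties of Strong Mixing Conditions. A Survey and Some Open Questions," *Probability Surveys*, 2, 107–144.

Chan, Y.-B., and Hall, P. (2009a), "Robust Nearest-Neighbor Methods for Classifying High-Dimensional Data," *The Annals of Statistics*, 37, 3186–3203.

——— (2009b), "Scale Adjustments for Classifiers in High-Dimensional, Low Sample Size Settings," *Biometrika*, 96, 469–478.

Chen, Z., and Cherapanamjeri, Y. (2023), "Statistical Barriers to Affine-Equivariant Estimation," arXiv:2310.10758.

Dasgupta, A., Hopcroft, J., Kleinberg, J., and Sandler, M. (2005), "On Learning Mixtures of Heavy-Tailed Distributions," in *Proceedings of the 46th IEEE Symposium on Foundations of Computer Science*.

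Ghosh, A., Yu, B., Warmuth, M., and Bartlett, P. (2026), "Hard Labels Sampled From Sparse Targets Mislead Rotation Invariant Algorithms," arXiv:2603.20967.

Hall, P., Marron, J. S., and Neeman, A. (2005), "Geometric Representation of High Dimension, Low Sample Size Data," *Journal of the Royal Statistical Society, Ser. B*, 67, 427–444.

Hall, P., and Pham, T. (2010), "Optimal Properties of Centroid-Based Classifiers for Very High-Dimensional Data," *The Annals of Statistics*, 38, 1071–1093.

Hall, P., Titterington, D. M., and Xue, J.-H. (2009), "Median-Based Classifiers for High-Dimensional Data," *Journal of the American Statistical Association*, 104, 1597–1608.

Hennig, C., and Viroli, C. (2016), "Quantile-Based Classifiers," *Biometrika*, 103, 435–446.

Indyk, P. (2006), "Stable Distributions, Pseudorandom Generators, Embeddings, and Data Stream Computation," *Journal of the ACM*, 53, 307–323.

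Jörnsten, R. (2004), "Clustering and Classification Based on the $L_1$ Data Depth," *Journal of Multivariate Analysis*, 90, 67–89.

Ng, A. Y. (2004), "Feature Selection, $L_1$ vs. $L_2$ Regularization, and Rotational Invariance," in *Proceedings of the 21st International Conference on Machine Learning*.

Rahimi, A., and Recht, B. (2007), "Random Features for Large-Scale Kernel Machines," in *Advances in Neural Information Processing Systems 20*.

Ray Choudhury, J., Saha, A., Roy, S., and Dutta, S. (2023), "Robust Classification of High-Dimensional Data Using Data-Adaptive Energy Distance," arXiv:2306.13985.

Tao, T., and Vu, V. (2010), "Random Matrices: Universality of ESDs and the Circular Law" (with an appendix by M. Krishnapur), *The Annals of Probability*, 38, 2023–2065.

Warmuth, M. K., Kotłowski, W., Jones, M., and Amid, E. (2024), "Noise Misleads Rotation Invariant Algorithms on Sparse Targets," arXiv:2403.02697.
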